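# Successive Convexification of Generic Optimal Control Problems and Its Whole-Sequence Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Successive Convexification (SCvx) algorithm of Mao, Szmuk and Açıkmeşe solves an optimal control problem with nonlinear dynamics through a sequence of convex subproblems. Its continuous-time convergence theorem asserts that the iterates have limit points and that these are stationary. We show by a polynomial example that limit points need not exist. We then prove that much more is true once an arbitrarily small generic linear term is added to the penalized cost. From every initial guess, the whole sequence converges strongly to a Pontryagin extremal of the penalty problem. For control-affine dynamics the original subproblem suffices, and the cost converges as $O(1/k)$. For arbitrary smooth dynamics, a modified convex subproblem gives linear convergence. State, control and terminal constraints are allowed, and no second-order or Łojasiewicz condition is assumed.

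## I. INTRODUCTION

This paper studies the convergence of the SCvx algorithm [1] in continuous time. The algorithm linearizes the dynamics, keeps each subproblem feasible with a penalized *virtual control*, and limits the step with a *trust region*. It is widely used for planetary landing and motion planning. Theorem 4 of [1] states that an infinite sequence of iterates has limit points, all stationary for the penalty problem. Its proof treats the set of admissible trajectories as compact. Compactness of the pointwise constraint sets does not give this in function space.

Later work has followed two lines. In finite dimensions, convergence of the whole sequence was claimed in [2] under a Kurdyka–Łojasiewicz condition. Luo, Elango and Açıkmeşe [3] found errors in that proof. They recovered the result when a limit point is a sharp minimizer, and asked for convergence and rates under weaker conditions. Other finite-dimensional variants appear in [4], [5].

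In continuous time, Bonalli et al. [6], [7] show that accumulation points of related schemes are extremals of control-affine problems. The results of [7] assume feasible subproblems and nondegenerate multipliers, and leave non-affine dynamics open. Dolgopolik [8] treats limit points if they exist, and older methods [9], [10] obtain them among relaxed controls. Rates such as those in [11] require a start near a solution satisfying a second-order condition.

We make no assumption about the limit. Instead we add a small linear term, the *tilt*, to the cost. Its rough part forces the Hamiltonian to grow quadratically, in an integral sense, away from its minimizer. This reduces the stationarity conditions to finitely many unknowns. Its polynomial part then makes all stationary points nondegenerate, with different costs.

Several ingredients are borrowed. Generic regularity under linear perturbations is classical in finite dimensions [12]. In optimal control, the closest results we know [13], [14] concern global minimizers, whereas a descent method can approach any stationary point. The smoothing effect of rough paths comes from regularization by noise [15], [16], and is akin to dither [17]. The reduction follows the broken geodesics of Morse theory [18] and uses Minty's parametrization [19]. Deriving rates from an error bound and separated critical values is due to Luo and Tseng [20]. Our modified step combines a trust region on the state alone, as in [7], with a second-order correction [21].

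The contributions are as follows.

1. For generic tilts we prove strong convergence of the whole sequence from every initial guess, with a rate (Theorem 2). The rate is linear for a variant that accepts arbitrary smooth dynamics.
2. For every control-affine problem, with no tilt, we prove the claim of [1] in the weak topology (Theorem 1).
3. We give a counterexample to the claim as originally stated (Theorem 3).

We assume $C^2$ data and an interior initial state, which is more than [1] asks. The controls converge in every $L_p$ with $p<\infty$, and we do not claim convergence in $L_\infty$. As in [1], the limit is stationary for the penalty problem, and it is an extremal of the control problem if its virtual control vanishes.

## II. SUCCESSIVE CONVEXIFICATION

### A. Problem Formulation

We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, sum and maximum norms of vectors, and $\|\cdot\|_p$ for the norm of $L_p[0,T]$. The norm $\|\cdot\|_{BV}$ is the supremum plus the total variation. Integrals without limits are over $[0,T]$, and the argument $t$ is often omitted.

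**Problem 1.** Find $x\in W_{1,\infty}[0,T]^n$ and $u\in L_\infty[0,T]^m$ minimizing
$$
\Psi(x,u)=\varphi(x(T))+\int \ell(x,u,t)\,dt,\qquad \ell=L(x,u,t)+c(t)\cdot x+b(t)\cdot u, \tag{1}
$$
subject to $\dot x=f(x,u,t)$, $u(t)\in U$, $x(t)\in X$, $x(0)=x_0$ and $x(T)\in X_T$.

The problem of [1] is the case $b=c=0$, $X_T=X$.

**Assumption 1.** The functions $f,L,\varphi$ are $C^2$, and $\varphi$ and $L(\cdot,\cdot,t)$ are convex. The sets $U,X,X_T$ are nonempty, compact and convex, with $x_0\in\operatorname{int}X$ and $X_T\cap\operatorname{int}X\neq\emptyset$. The functions $b,c$ are continuous, and $\|c\|_\infty\le1$.

This assumption holds throughout. Let $x^\circ(t)$ be the straight line from $x_0$ to a point of $X_T\cap\operatorname{int}X$. Fix $r^\circ>0$ so that $X$ contains the closed ball of radius $r^\circ$ about every $x^\circ(t)$. Let $R$ bound the diameters of $X$ and $U$.

The analysis uses *relaxed controls*, that is, measurable families $\mu=(\mu_t)$ of probability measures on $U$. We write $f(x,\mu)=\int_U f(x,u,t)\,d\mu_t(u)$, and likewise for other functions. Let $F$ be the convex set of pairs $z=(x,\mu)$ in which $x$ is Lipschitz and satisfies the state and endpoint constraints. A pair is *ordinary* if $\mu_t$ is almost everywhere a Dirac mass, at a point $u(t)$.

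For $z,z'\in F$ put
$$
d=x'-x,\qquad w(t)=\iint|u-u'|\,d\mu_t(u)\,d\mu'_t(u'),\qquad D(z,z')=\|\dot d\|_1+\|w\|_1 .
$$
The function $D$ satisfies the triangle inequality. It vanishes only if $z=z'$ and this pair is ordinary. On ordinary pairs it is the $W_{1,1}\times L_1$ distance.

### B. Algorithm Description

*1) Linearization.* The defect of $z$ is $v(z)=\dot x-f(x,\mu)$, and $z$ is *feasible* if $v(z)=0$. Linearizing in the state about $z$ gives
$$
\begin{aligned}
v_z(z')&=\dot x'-f(x,\mu')-f_x(x,\mu)\,d,\\
\Psi_z(z')&=\varphi(x(T))+\nabla\varphi(x(T))\cdot d(T)+\int\big[\ell(x,\mu')+\ell_x(x,\mu)\,d\big].
\end{aligned}\tag{2}
$$
Both are affine in $z'\in F$. By Taylor's formula,
$$
|v(z')-v_z(z')|\le C|d|\,(|d|+w),\qquad |\Psi(z')-\Psi_z(z')|\le C\Big(\|d\|_\infty^2+\int|d|\,w\Big). \tag{3}
$$

*2) Virtual Control.* The function $v_z(z')$ is the virtual control. Let $\gamma(v)=\operatorname{ess\,sup}_t|v(t)|_1$. Fix a weight $\lambda>0$ and a continuous $a:[0,T]\to\mathbb R^n$ with $T\|a\|_\infty\le\lambda/2$. Define
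$$
P(v)=\lambda\gamma(v)+\int a\cdot v,\qquad J(z)=\Psi(z)+P(v(z)),\qquad M_z(z')=\Psi_z(z')+P(v_z(z')). \tag{4}
$$
The penalty $P$ is sublinear, with $\lambda\gamma/2\le P\le3\lambda\gamma/2$. For $a=0$ it is the penalty of [1]. The triple $(a,b,c)$ is the *tilt*. The part $a$ does not affect Problem 1, and no part affects the dynamics or the constraints.

The model $M_z$ is convex and $M_z(z)=J(z)$. Along $z_\theta=z+\theta(z'-z)$, both the state and the measure change by $O(\theta)$, so
$$
|J(z_\theta)-M_z(z_\theta)|\le C\theta^2. \tag{5}
$$

*3) Trust Regions.* At an ordinary iterate $z=(x,u)$ with radius $\Delta$, we consider two subproblems.

**Problem 2A.** Minimize $\Psi(z')+P\big(\dot x'-f-f_xd-f_u(u'-u)\big)$ over ordinary $z'\in F$ with $\|d\|_\infty\le\Delta$ and $\|u'-u\|_\infty\le\Delta$. Here $f,f_x,f_u$ are evaluated at $(x,u)$. The trial point $z^+$ is the solution.

For $a=0$ this is the subproblem of [1], in the form used in its proofs: the linearization retains the current defect, and the radius bounds both increments. If $f$ is affine in $u$, the argument of $P$ equals $v_z(z')$.

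**Problem 2B.** Minimize $M_z(z')$ over $z'\in F$ with $\|d\|_\infty\le\Delta$.

This is a convex optimal control problem for every $f$. The measure $\mu'_t$ enters only through a point of $\operatorname{conv}\{(f,\ell)(x(t),u,t):u\in U\}\subset\mathbb R^{n+1}$, so an implementation needs a description of that set.

From a solution $z'$ of Problem 2B we form the trial point by one quadrature. Let $\varepsilon=v(z')-v_z(z')$ and $E(t)=\int_0^t\varepsilon$. Set $z^+=(x^+,\mu')$, where
$$
x^+=(1-\tau)\Big(x'-E+\frac tT E(T)\Big)+\tau x^\circ,\qquad \tau=\frac{2\|\varepsilon\|_1}{2\|\varepsilon\|_1+r^\circ}. \tag{6}
$$

*4) The SCvx Algorithm.* The acceptance test and the radius update are those of [1].

> **Algorithm 1.** Choose Mode A or Mode B, an ordinary $z^1\in F$, radii $\Delta>0$ and $\Delta_l>0$, and parameters $0<\rho_0<\rho_1<\rho_2<1$ and $\alpha>1$. Set $k=1$.
>
> **Step 1.** Solve Problem 2A or 2B at $(z^k,\Delta)$ and form $z^+$. Let $\delta$ be $J(z^k)$ minus the optimal value.
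>
> **Step 2.** If $\delta=0$, stop. Otherwise let $\rho=(J(z^k)-J(z^+))/\delta$.
>
> **Step 3.** If $\rho<\rho_0$, divide $\Delta$ by $\alpha$ and return to Step 1. Otherwise set $z^{k+1}=z^+$. Divide $\Delta$ by $\alpha$ if $\rho<\rho_1$, and multiply it by $\alpha$ if $\rho\ge\rho_2$. Replace $\Delta$ by $\max\{\Delta,\Delta_l\}$, increase $k$, and return to Step 1.

## III. CONVERGENCE ANALYSIS

Let $F_\Gamma=\{z\in F:\gamma(v(z))\le\Gamma\}$. Positive constants $C,\kappa$ may change from line to line. Unless stated otherwise, they depend on the problem data and on $\lambda,a,b,\Gamma$, but not on $c$.

We say that $z^k\to z$ *weakly* if $x^k\to x$ uniformly and $\int\psi(\mu_t^k,t)\,dt\to\int\psi(\mu_t,t)\,dt$ for every bounded $\psi$ that is measurable in $t$ and continuous in $u$. Relaxed controls are sequentially compact for this convergence [22, Ch. IV]. By the Arzelà–Ascoli theorem, so is $F_\Gamma$.

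Along a weakly convergent sequence in $F_\Gamma$, the cost $\Psi$ converges and the defects converge weak-$*$. Hence $J$ is weakly lower semicontinuous on $F_\Gamma$. The same compactness and convexity give solutions of Problem 2B, and of Problem 2A for control-affine $f$.

### A. Stationarity and Multipliers

**Definition 1 (Stationarity).** Let
$$
\chi(z)=J(z)-\inf_{z'\in F}\big[M_z(z')+\|d\|_\infty^2\big]\ \ge0,\qquad S=\{z\in F:\chi(z)=0\}.
$$

By convexity, $z\in S$ exactly when $z$ minimizes $M_z$ over $F$. If such a $z$ is ordinary, (3) shows that $J$ has a nonnegative derivative in every admissible direction $(x'-x,u'-u)$. This is the constrained stationarity of [1], in primal form.

Choose $C_0$ bounding $|\Psi|$, $|\Psi_z|$ and $M_z(x^\circ,\mu)+R^2$ for all $z=(x,\mu)\in F$. Then
$$
|\chi(z)-J(z)|\le C_0,\qquad \tfrac\lambda2\gamma(v(z))\le J(z)+C_0. \tag{7}
$$

Multipliers for an $L_\infty$ penalty lie a priori only in the dual of $L_\infty$. The next lemma shows that they are functions of bounded variation.

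**Lemma 1.** Let $z\in F$, and let $\Omega:[0,\infty)\to[0,\infty]$ be convex and nondecreasing with $\Omega(0)=0$. Put $\delta=J(z)-\inf_F[M_z+\Omega(\|d\|_\infty)]$, and let $\theta\in(0,1]$ satisfy $\Omega(R\theta)<\infty$. Then there is $q:[0,T]\to\mathbb R^n$ with
$$
\|q\|_{BV}\le C\Big(1+\frac{\delta+\Omega(R\theta)}\theta\Big),\qquad \int|q-a|_\infty\le\lambda,
$$
such that for all $z'\in F$,
$$
\Psi_z(z')+\int q\cdot v_z(z')+\Omega(\|d\|_\infty)\ \ge\ J(z)-\delta+\int g_t(\mu'_t). \tag{8}
$$
Here $g_t=H_t-\min_UH_t$ and $H_t(u)=\ell(x(t),u,t)-q(t)\cdot f(x(t),u,t)$.

*Proof.* The Mazur–Orlicz theorem [23] states that, given a sublinear functional and a nonempty convex set, some linear minorant of the functional has the same infimum over the set. Apply it to $(v,r)\mapsto P(v)+r$ on $L_\infty^n\times\mathbb R$ and to the set
$$
\{(v_z(z'),r):z'\in F,\ r\ge\Psi_z(z')+\Omega(\|d\|_\infty)\}.
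$$
We obtain a linear $\pi\le P$ such that the affine function $\Lambda=\Psi_z+\pi\circ v_z$ satisfies
$$
\Lambda(z')+\Omega(\|d\|_\infty)\ge J(z)-\delta\qquad(z'\in F). \tag{9}
$$
In particular, $-C_0\le J(z)-\delta\le\Lambda(z)\le J(z)$.

Let $y$ be Lipschitz with $y(0)=y(T)=0$ and $\|y\|_\infty\le r^\circ$. Then $z_y=(x^\circ+y,\mu)\in F$. Using (9) at $z+\theta(z_y-z)$ gives
$$
\Lambda(z_y)\ge-C_0-\big(\delta+\Omega(R\theta)\big)/\theta .
$$
Also $|\Lambda(z_y)-\pi(\dot y)|\le C$. Changing signs and scaling, we get $|\pi(\dot y)|\le B\|y\|_\infty$ for all Lipschitz $y$ vanishing at both ends, where $B=C(1+(\delta+\Omega(R\theta))/\theta)$.

By the Hahn–Banach and Riesz theorems, there is a vector measure $\eta$ of mass at most $B$ with
$$
\pi(\dot y)=\int y\cdot d\eta=-\int\eta([0,t])\cdot\dot y\,dt .
$$
This determines $\pi$ on bounded functions of mean zero. Adding a suitable constant vector to $-\eta([0,t])$ gives $q$, of variation at most $B$, with $\pi(v)=\int q\cdot v$ for all $v$. The inequality $\pi\le P$ is equivalent to $\int|q-a|_\infty\le\lambda$. Together with the variation bound, this also bounds $\sup|q|$.

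Finally, let $u^*(t)$ be a measurable minimizer of $H_t$. Then $\Lambda(x',\mu')=\Lambda(x',u^*)+\int g_t(\mu'_t)$, and (9) at $(x',u^*)$ gives (8). ∎

*Remark.* For $z\in S$, take $\Omega=0$, so that $\delta=0$. With $z'=z$, (8) shows that $\mu_t$ is concentrated on the *global* minimizers of the Hamiltonian $H_t$. With $\mu'=\mu$, it gives
$$
\nabla\varphi(x(T))\cdot d(T)+\int\big[(\ell_x-q^\top f_x)(x,\mu)\,d+q\cdot\dot d\,\big]\ge0
$$
for all admissible $x+d$. These are the adjoint and transversality conditions under state constraints, in variational form. A feasible ordinary point of $S$ therefore satisfies Pontryagin's principle for Problem 1, in normal form.

### B. Dithers and Growth of the Hamiltonian

**Definition 2 (Dither).** A continuous $W:[0,T]\to\mathbb R^\nu$ is a *dither* if there is a continuous curve $t\mapsto\varrho_t$ in the Sobolev space $H^2(\mathbb R^\nu)$ such that
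$$
\int_0^t\psi(W(s))\,ds=\int_{\mathbb R^\nu}\psi\,\varrho_t\qquad\text{for all }t\text{ and all continuous }\psi .
$$

Nonzero multiples of dithers are dithers, so their amplitude can be arbitrarily small. Almost every continuous path, in the sense of prevalence, is a dither [16]. The following known fact shows how to sample one. We include its classical Fourier proof (see [24]).

**Lemma 2.** Fractional Brownian motion $W$ in $\mathbb R^\nu$ with Hurst index $\mathsf H<1/(2\nu+8)$ is almost surely a dither.

*Proof.* For $s<t$,
$$
\mathbb E\Big|\int_s^te^{i\zeta\cdot W}\Big|^2=\int_s^t\!\!\int_s^te^{-|\zeta|^2|t'-t''|^{2\mathsf H}/2}\,dt'dt''\le\min\big\{(t-s)^2,\ C(t-s)|\zeta|^{-1/\mathsf H}\big\}.
$$
This is at most $C(t-s)^{3/2}(1+|\zeta|)^{-1/(2\mathsf H)}$. Multiplying by $(1+|\zeta|)^4$ and integrating shows that the densities exist and that $\mathbb E\|\varrho_t-\varrho_s\|_{H^2}^2\le C(t-s)^{3/2}$. Kolmogorov's criterion gives a continuous version. It satisfies the identity of Definition 2 at rational $t$, and hence at all $t$ by continuity. ∎

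**Assumption 2.** The function $a$ is a dither or is zero. In addition, either $b$ is a dither, or $f$ is affine in $u$ and $L_{uu}$ is positive definite on $X\times U\times[0,T]$.

In the last case $b=0$ is allowed.

**Lemma 3.** Under Assumption 2 there is a function $\omega$, with $\omega(h)\to0$ as $h\to0$, for which the following holds. Let $z\in F_\Gamma$, let $q$ have bounded variation, and let $g_t,u^*$ be as in Lemma 1. For every interval $I$ and every relaxed control $\mu'$,
$$
\Big(\int_I\!\int_U|u-u^*(t)|\,d\mu'_t\,dt\Big)^2\le C(1+\|q\|_{BV})\,\omega(|I|)\int_Ig_t(\mu'_t). \tag{10}
$$
Suppose also that $a$ is a dither. Let $p=q-a$, and let $e(t)$ be a measurable signed coordinate vector with $p\cdot e=|p|_\infty$. For every measurable $y$ with $|y(t)|_1\le1$,
$$
\Big(\int_I|y-e|\Big)^2\le C(1+\|q\|_{BV})\,\omega(|I|)\int_I\big(|p|_\infty-p\cdot y\big). \tag{11}
$$

*Proof.* If $f$ is affine in $u$ and $L_{uu}$ is positive definite, then $g_t(u)\ge\kappa|u-u^*|^2$. In that case (10) follows from the Cauchy–Schwarz inequality for any $\omega(h)\ge h$.

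The other cases share one form. Let $W$ be a dither and let $K\subset\mathbb R^\nu$ be compact. Let $t\mapsto\beta_t\in C(K)$ have supremum and total variation at most $B$, where $B\ge1$. Let $y^*(t)$ minimize $\beta_t(y)+W(t)\cdot y$ over $K$, and let $g_t(y)$ be the excess over the minimum.

- For (10), take $W=b$, $K=U$ and $\beta_t=L(x(t),\cdot,t)-q(t)\cdot f(x(t),\cdot,t)$.
- For (11), take $W=a$, $K=\{|y|_1\le1\}$ and $\beta_t(y)=-q(t)\cdot y$.

Since $\dot x$ is bounded on $F_\Gamma$, we may take $B=C(1+\|q\|_{BV})$ in both.

Let $\omega(h)=h+\sup_{|t-s|\le h}\|\varrho_t-\varrho_s\|_{H^2}$, taking the larger value if there are two dithers. Put $\psi_t(\zeta)=\max_{y\in K}[-\beta_t(y)-\zeta\cdot y]$. For $0<\eta\le1$, define the second differences
$$
\nabla_i^2\psi(\zeta)=\psi(\zeta+\eta\mathbf e_i)+\psi(\zeta-\eta\mathbf e_i)-2\psi(\zeta).
$$
Test the maximum at one shifted point with $y$, and at the other with $y^*(t)$. This gives
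$$
\eta\,|y_i-y_i^*(t)|\le g_t(y)+\nabla_i^2\psi_t(W(t)). \tag{12}
$$

We claim that
$$
\int_I\nabla_i^2\psi_t(W(t))\,dt\le CB\eta^2\omega(|I|). \tag{13}
$$
On the ball of radius $\|W\|_\infty+1$, the curve $t\mapsto\psi_t$ has supremum and variation at most $CB$ in the uniform norm. Take a partition $t_0<t_1<\cdots$ of $I$, and replace $\psi_t$ by $\psi_{t_j}$ on $[t_j,t_{j+1})$. The error in (13) is at most $CB$ times the mesh. By Definition 2, the new integral equals
$$
\sum_j\int_{\mathbb R^\nu}\psi_{t_j}(\sigma_{j+1}-\sigma_j),\qquad \sigma_j=\nabla_i^2(\varrho_{t_j}-\varrho_{t_0}).
$$
Each $\sigma_j$ is supported in that ball and has $L_1$ norm at most $C\eta^2\omega(|I|)$. Summation by parts bounds the sum by $CB\eta^2\omega(|I|)$. Letting the mesh tend to zero proves (13).

Now let $\mu'$ be a relaxed control on $K$, and let $Z=\int_I\int_K|y-y^*|\,d\mu'_t\,dt$. By (12) and (13),
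$$
\eta Z\le\nu\int_Ig_t(\mu'_t)+C'B\eta^2\omega(|I|),
$$
where we may assume $C'\ge\operatorname{diam}K$. If $Z>0$, the choice $\eta=Z/(2C'B\omega(|I|))$ is at most $1$ and gives the result. ∎

### C. Descent and Limit Points

In this subsection, constants may also depend on $z^1$ and on the parameters of Algorithm 1.

**Lemma 4.** Run Algorithm 1 in Mode A with $f$ affine in $u$, or in Mode B under Assumption 2. Then all iterates are ordinary points of $F$, each succession has finitely many rejections, and the algorithm stops exactly when $z^k\in S$. Moreover,
$$
J(z^k)-J(z^{k+1})\ge\kappa\,\chi(z^k)^2\ \text{ in Mode A},\qquad J(z^k)-J(z^{k+1})\ge\kappa\,\chi(z^k)\ \text{ in Mode B}. \tag{14}
$$

*Proof.* Write $z=z^k$, $\chi=\chi(z)$ and $\theta=\min\{1,\Delta/R\}$. Since $J$ decreases, (7) keeps the iterates in some $F_\Gamma$, and $\chi$ and $\delta$ are bounded. The subproblem depends on $\Delta$ only through $\theta$, and $\delta\ge0$ is nondecreasing in $\theta$. Because $\Delta_l>0$, the first trial of every succession has $\theta\ge\theta_0$ for a fixed $\theta_0>0$. A rejection divides $\theta$ by at most $\alpha$.

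*Mode A.* Replacing a relaxed control by its mean does not increase $M_z$. On ordinary pairs, $M_z$ is convex in $(x',u')$. Moving a fraction $\theta$ of the way to a near-minimizer of $M_z$ and using (3), we get
$$
\delta\ge\theta\chi-C_1\theta^2,\qquad |J(z)-J(z^+)-\delta|\le C_1\theta^2 .
$$
If $\delta=0$, the first inequality at smaller radii gives $\chi=0$. Conversely, if $\chi=0$, then $z$ minimizes $M_z$. The convex objective of Problem 2A agrees with $M_z$ to first order at $z$, so $z$ minimizes it too, and $\delta=0$.

If $\chi>0$, every trial with $\theta\le(1-\rho_0)\chi/(2C_1)$ has $\delta\ge\theta\chi/2$ and is accepted. The accepted trial therefore has $\theta\ge\kappa\chi$, where we take $\kappa\le1/(2C_1)$. Monotonicity gives $\delta\ge\kappa\chi^2/2$, and (14) follows.

*Mode B.* Convexity gives $\delta\ge\theta\chi$, and $\chi=0$ implies $\delta=0$. Assume that $\delta>0$, and let $z'$ solve Problem 2B.

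Apply Lemma 1 with $\Omega=0$ on $[0,R\theta]$ and $\Omega=\infty$ elsewhere. Then $\|q\|_{BV}\le C(1+\delta/\theta)$. Since $\int q\cdot v\le P(v)$, inequality (8) at $z'$ and at $z$ gives $\int g_t(\mu'_t)=0$ and $\int g_t(\mu_t)\le\delta$. By (10) on $[0,T]$, the control $\mu'$ is the ordinary control $u^*$, and
$$
\|w\|_1\le C\big(\sqrt\delta+\delta/\sqrt\theta\big). \tag{15}
$$

Next consider (6), and put $x''=x'-E+(t/T)E(T)$. Then $x''$ has the same endpoints as $x'$, and $\|x''-x'\|_\infty\le2\|\varepsilon\|_1$. If $\tau=0$, then $x^+=x'$. Otherwise
$$
x^+=(1-\tau)x'+\tau\Big[x^\circ+\frac{1-\tau}\tau(x''-x')\Big],
$$
and the bracket is within $r^\circ$ of $x^\circ$. So $z^+\in F$.

We have $\dot x''-f(x',\mu')=v_z(z')+E(T)/T$. In particular $\dot x''$ is bounded, because $M_z(z')\le J(z)$. It follows that
$$
\|x^+-x'\|_\infty+\|v(z^+)-v_z(z')\|_\infty\le C\|\varepsilon\|_1 .
$$
By (3), $|J(z^+)-M_z(z')|\le C\theta(\theta+\|w\|_1)$. Put $\beta=\theta/\sqrt\delta$, so that $\theta\le C\beta$. Then (15) yields
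$$
|\rho-1|\le C\big(\beta^2+\beta+\sqrt\beta\big).
$$
A rejected trial therefore has $\delta\le C\theta^2$. Since $\delta\ge\theta\chi$, there are finitely many rejections. The accepted trial also has $\delta\le C\theta^2$, because either $\theta\ge\theta_0$ or it follows a rejection.

Finally, let $\hat z\in F$ and $r=\|\hat x-x\|_\infty$. Convexity gives $J(z)-M_z(\hat z)\le\delta\max\{1,r/(R\theta)\}$. Subtracting $r^2$ and taking the supremum, we find
$$
\chi\le\max\{\delta,\ \delta^2/(4R^2\theta^2)\}\le C\delta
$$
at the accepted trial. This proves (14). ∎

*Remark.* The proof shows that the convexification in Problem 2B is lossless: every solution is an ordinary control.

**Theorem 1.** In the setting of Lemma 4, an infinite sequence $\{z^k\}$ satisfies $\sum_k\chi(z^k)^2<\infty$ and has weak limit points. Each weak limit point $\bar z$ lies in $S$, and $J(\bar z)=\lim_kJ(z^k)$. In Mode A, the same is true of the ordinary pair obtained by replacing $\bar\mu$ with its mean, which is the corresponding weak-$*$ limit of the controls.

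*Proof.* Summability follows from (14), and limit points exist by compactness of $F_\Gamma$. Pass to a subsequence converging weakly to $\bar z$.

Fix $z'\in F$ with $x'(t)\in\operatorname{int}X$ for all $t$. The functions $v_{\bar z}(z')-v_{z^k}(z')$ are bounded and tend to zero weak-$*$. Their primitives $E_k$, with $E_k(0)=0$, therefore tend to zero uniformly. For large $k$, the pair
$$
z'_k=\big(x'+E_k-(t/T)E_k(T),\ \mu'\big)
$$
lies in $F$. By construction, $v_{z^k}(z'_k)\to v_{\bar z}(z')$ in $L_\infty$ and $\Psi_{z^k}(z'_k)\to\Psi_{\bar z}(z')$. Hence
$$
\lim J(z^k)=\lim\big[J(z^k)-\chi(z^k)\big]\le M_{\bar z}(z')+\|x'-\bar x\|_\infty^2 .
$$
Taking convex combinations with $x^\circ$ extends this to all $z'\in F$. So $\lim J(z^k)\le J(\bar z)-\chi(\bar z)$. Lower semicontinuity gives $J(\bar z)\le\lim J(z^k)$, and both claims about $\bar z$ follow.

In Mode A the Hamiltonian is convex in $u$. The measure $\bar\mu_t$ is concentrated on its convex set of minimizers, on which $L(\bar x(t),\cdot,t)$ is affine. A differentiable convex function has constant gradient along any segment on which it is affine. Thus $L_x$ is constant on that set, and passing to the mean changes neither $J(\bar z)$ nor $M_{\bar z}$. ∎

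### D. Convergence of the Whole Sequence

We now fix $\Gamma=2(2C_0+1)/\lambda$. By (7), $F_\Gamma$ contains every point with $J\le C_0+1$, and hence every point with $\chi\le1$. For an integer $r$, define the moments
$$
\xi(z)=\Big(\int t^jx(t)\,dt\Big)_{j=0}^r\in\mathbb R^{n(r+1)} .
$$
The next lemma is the central estimate. It says that all the non-convexity of the problem is carried by finitely many moments.

**Lemma 5.** Under Assumption 2, there are $r_0$ and $A,\kappa>0$, independent of $c$, such that for $r\ge r_0$,
$$
J(z')\ge J(z)-2\chi(z)+\kappa D(z,z')^2-A\,|\xi(z')-\xi(z)|^2. \tag{16}
$$
This holds for all $z,z'\in F_\Gamma$ if $a$ is a dither, and for all feasible $z,z'\in F$ if $a=0$.

*Proof.* Apply Lemma 1 at $z$ with $\Omega(\cdot)=(\cdot)^2$ and $\theta=1$. Then $\delta=\chi(z)=:\chi$ and $\|q\|_{BV}\le C$. Let $v,v'$ be the two defects, and write $\gamma=\gamma(v)$ and $\gamma'=\gamma(v')$. Let $p=q-a$. Take $e$ as in Lemma 3 if $a$ is a dither, and $e=0$ if $a=0$. Define
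$$
G(z')=\int g_t(\mu'_t)+\int\big(\gamma'|p|_\infty-p\cdot v'\big).
$$
Both integrands are nonnegative. Since $\int|p|_\infty\le\lambda$, the second integral is at most $P(v')-\int q\cdot v'$. So (8) and (3) give
$$
J(z')\ge J(z)-\chi+G(z')-C\mathcal R,\qquad \mathcal R=\|d\|_\infty^2+\int|d|\,w. \tag{17}
$$
Taking $z'=z$ shows that $G(z)\le\chi$.

*Step 1: local control of the inputs.* Divide $[0,T]$ into $N$ intervals $I$ of length $h=T/N$. Constants written $C$ will not depend on $N$. Put
$$
m_I=\int_I\big(w+|v'-v-(\gamma'-\gamma)e|\big),\qquad Q^2=\sum_Im_I^2 .
$$
Apply (10) to $\mu$ and $\mu'$. Apply (11) to $v/\gamma$ and $v'/\gamma'$ whenever the denominators are nonzero. Since $\gamma,\gamma'\le\Gamma$, summing over $I$ gives
$$
Q^2\le C\omega(h)\big(\chi+G(z')\big). \tag{18}
$$

*Step 2: the size of the virtual control.* We claim that
$$
|\gamma'-\gamma|\le C\Big(\|d\|_\infty+\sum_Im_I\Big). \tag{19}
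$$
If $a=0$, the left side vanishes. Otherwise, we first show that $\max_t|\int_0^te|$ has a positive lower bound over all $q$ with $\|q\|_{BV}\le C$.

Suppose that it tends to zero along a sequence $(q_j,e_j)$. By Helly's theorem we may assume that $q_j\to\hat q$ pointwise. Let $\hat p,\hat e$ correspond to $\hat q$. Then $|\hat p|_\infty-\hat p\cdot e_j\le2|\hat q-q_j|_\infty$, so (11) gives $e_j\to\hat e$ in $L_1$. The primitive of $\hat e$ therefore vanishes, which contradicts $|\hat e|=1$.

Next, the definition of the defect gives
$$
|\dot d-(v'-v)|\le C(|d|+w). \tag{20}
$$
Integrating, we get $|\gamma'-\gamma|\,|\int_0^te|\le C(\|d\|_\infty+\sum_Im_I)$ for every $t$. This proves (19).

*Step 3: local control of the state.* By (19), (20) and $\sum_Im_I\le\sqrt N\,Q$,
$$
\int_I|\dot d|\le C\big(h\|d\|_\infty+m_I+Q/\sqrt N\big). \tag{21}
$$
For each $I$, choose a polynomial within distance $h$ of $\mathbf 1_I/h$ in $L_1$. Let $r_0$ be the largest degree used, and write $\Xi=|\xi(z')-\xi(z)|$. For $r\ge r_0$, the mean of $d$ over $I$ has norm at most $C_N\Xi+h\|d\|_\infty$. Hence
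$$
\sup_I|d|\le C_N\Xi+C\big(h\|d\|_\infty+m_I+Q/\sqrt N\big).
$$
Take $N$ so large that $Ch\le1/2$. Maximizing over $I$ and substituting back gives
$$
\|d\|_\infty\le C_N\Xi+CQ,\qquad \sup_I|d|\le C_N\Xi+C\big(m_I+Q/\sqrt N\big).
$$
Therefore
$$
\mathcal R\le\|d\|_\infty^2+\sum_Im_I\sup_I|d|\le C_N\Xi^2+CQ^2 .
$$

*Step 4: absorption.* The coefficient of $Q^2$ above does not depend on $N$. By (18), we can fix $N$ so large that the term $C\mathcal R$ in (17) is at most $C_N\Xi^2+\frac12(\chi+G(z'))$. Then
$$
J(z')\ge J(z)-2\chi+\tfrac12\big(\chi+G(z')\big)-C_N\Xi^2 .
$$
Step 3 and (18) also give $D(z,z')^2\le C_N\big(\Xi^2+\chi+G(z')\big)$. These two inequalities prove (16). ∎

We now vary $c$. Fix $r\ge r_0$ and a continuous $c^\circ$, and put
$$
c_s(t)=c^\circ(t)+\sum_{j=0}^rs_jt^j,\qquad \mathcal O=\{s\in\mathbb R^{n(r+1)}:\|c_s\|_\infty<1\}.
$$
The set $\mathcal O$ is open and bounded. A subscript $s$ refers to the problem with $c=c_s$, so that $J_{s'}=J_s+(s'-s)\cdot\xi$.

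**Lemma 6.** Under Assumption 2, the following hold for almost every $s\in\mathcal O$.

(i) If $a$ is a dither, the points of $S_s$ are ordinary, finite in number, and have pairwise different values of $J_s$. If $a=0$, the same is true of the feasible points of $S_s$.

(ii) If $a$ is a dither, there is an integer $K$ such that
$$
D(z,z')^2+|J_s(z)-J_s(z')|\le K\big(\chi_s(z)+\chi_s(z')\big) \tag{22}
$$
for all $z,z'\in F$ for which $\chi_s(z)$, $\chi_s(z')$ and $|J_s(z)-J_s(z')|$ are less than $1/K$.

*Proof.* *Step 1: a Lipschitz parametrization.* Let $\Sigma$ be the set of pairs $(s,z)$ with $s\in\mathcal O$ and $z\in S_s$, where $z$ is also required to be feasible if $a=0$. To each pair associate
$$
\xi=\xi(z),\qquad V=J_s(z),\qquad y=(2A+1)\xi-s .
$$
For two pairs, add (16) for $J_s$ at $z$ to (16) for $J_{s'}$ at $z'$. This gives
$$
(y'-y)\cdot(\xi'-\xi)\ge|\xi'-\xi|^2+2\kappa D(z,z')^2 .
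$$
Consequently,
$$
|\xi'-\xi|+|s'-s|+D(z,z')\le C|y'-y|. \tag{23}
$$
So $y$ determines $(s,z)$. Taking the two pairs equal shows that $z$ is ordinary.

The same two instances of (16) give
$$
(s'-s)\cdot\xi'-A|\xi'-\xi|^2\le V'-V\le(s'-s)\cdot\xi+A|\xi'-\xi|^2,
$$
and hence
$$
|V'-V-\xi\cdot(s'-s)|\le C|y'-y|^2. \tag{24}
$$
Thus $s,\xi,V$ are Lipschitz functions of $y$ on a bounded set. Extend them by continuity to its closure $Y$. This preserves (24) and the identity $y=(2A+1)\xi-s$. Write $s=\Phi(y)$, and extend $\Phi$ to a Lipschitz map of $\mathbb R^{n(r+1)}$ into itself.

*Step 2: regular values.* Call $s$ *regular* if $\Phi$ has an invertible derivative at every point of $\Phi^{-1}(s)$. A Lipschitz map between spaces of equal finite dimension is differentiable almost everywhere and sends null sets to null sets. By the area formula, it also sends the zero set of its Jacobian to a null set [25]. So almost every $s$ is regular.

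For regular $s$, the set $Y\cap\Phi^{-1}(s)$ is compact and discrete, hence finite. Denote its points by $y_i$. If it is nonempty, then
$$
\min_i|y-y_i|\le C_s|\Phi(y)-s|\qquad(y\in Y). \tag{25}
$$
This follows from invertibility of the derivative near each $y_i$, and from compactness elsewhere.

*Step 3: different values.* Let $B_j$ be the compact set of $s$ having two preimages $y,y'\in Y$ with $|y-y'|\ge1/j$ and $V(y)=V(y')$. Let $s\in B_j$ be regular, and let $s'\in B_j$ be close to $s$. By (25), the two preimages of $s'$ lie within $C_s|s'-s|$ of two different points $y_i,y_l$. By (24),
$$
0=V(y_i)-V(y_l)+\big(\xi(y_i)-\xi(y_l)\big)\cdot(s'-s)+O(|s'-s|^2).
$$
For $s'$ close enough to $s$, this forces $V(y_i)=V(y_l)$. Moreover, $\xi(y_i)-\xi(y_l)=(y_i-y_l)/(2A+1)\ne0$. So $s'$ lies within $O(|s'-s|^2)$ of one of finitely many hyperplanes through $s$.

Hence $B_j$ has density zero at each of its regular points. By Lebesgue's density theorem, $B_j$ is null. This proves (i) for every regular $s\in\mathcal O$ outside $\bigcup_jB_j$.

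*Step 4: the error bound.* Fix such an $s$, and let $a$ be a dither. Constants may now depend on $s$. The fiber $\{y_i\}$ is nonempty, because $J_s$ has a minimizer, which is stationary by (5).

Let $\chi=\chi_s(z)\le1$. By weak compactness, there is a minimizer $\tilde z$ of $J_s+(A+1)|\xi(\cdot)-\xi(z)|^2$ over $F$. Since $J_s(\tilde z)\le J_s(z)$, it lies in $F_\Gamma$. Comparing with $z$ and using (16), we find
$$
\kappa D(z,\tilde z)^2+|\xi(\tilde z)-\xi(z)|^2\le2\chi,\qquad 0\le J_s(z)-J_s(\tilde z)\le C\chi. \tag{26}
$$

Put $\tilde s=s+2(A+1)(\xi(\tilde z)-\xi(z))$. Then $|\tilde s-s|\le C\sqrt\chi$, so $\tilde s\in\mathcal O$ when $\chi$ is small. Minimality of $\tilde z$ gives
$$
J_{\tilde s}(\hat z)\ge J_{\tilde s}(\tilde z)-(A+1)|\xi(\hat z)-\xi(\tilde z)|^2\qquad(\hat z\in F).
$$
Apply this along segments from $\tilde z$. By (5) and convexity of the model, $\tilde z\in S_{\tilde s}$.

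Let $\tilde y$ be the parameter of $(\tilde s,\tilde z)$. By (25), $|\tilde y-y_i|\le C\sqrt\chi$ for some $i$. By (24),
$$
J_s(\tilde z)=V(\tilde y)-(\tilde s-s)\cdot\xi(\tilde y)=V(y_i)+O(\chi).
$$
With (26), this gives $|J_s(z)-V(y_i)|\le C\chi$.

Do the same for $z'$, with $\chi'=\chi_s(z')$. The values $V(y_i)$ are pairwise different. So if $\chi$, $\chi'$ and $|J_s(z)-J_s(z')|$ are small, both points lead to the same index $i$. Then $|J_s(z)-J_s(z')|\le C(\chi+\chi')$. By (23) and (26),
$$
D(z,z')\le D(z,\tilde z)+C|\tilde y-\tilde y'|+D(\tilde z',z')\le C\big(\sqrt\chi+\sqrt{\chi'}\big).
$$
This proves (ii). ∎

The main result follows from these estimates.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $r\ge r_0$. For Lebesgue-almost every polynomial $c$ of degree at most $r$ with $\|c\|_\infty<1$, the following is true.

Run Algorithm 1 from any initial guess, with any parameters and any choice of subproblem solutions. Use Mode B, or use Mode A if $f$ is affine in $u$. Then the algorithm either stops at an ordinary point of $S$, or generates an infinite sequence with these properties.

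1. If $a$ is a dither, the whole sequence converges in $W_{1,p}\times L_p$, for every $p<\infty$, to an ordinary point $\bar z\in S$. In Mode A,
$$
J(z^k)-J(\bar z)=O(1/k),\qquad \|\dot x^k-\dot{\bar x}\|_1+\|u^k-\bar u\|_1=O(k^{-1/4}).
$$
In Mode B, both quantities are $O(\sigma^k)$ for some $\sigma<1$.

2. If $a=0$ and $\gamma(v(z^k))\to0$, the whole sequence converges in the same spaces to a feasible ordinary point of $S$. This point is a Pontryagin extremal of Problem 1.

*Proof.* Take $c$ as in Lemma 6, with $c^\circ=0$. Lemma 4 covers finite termination. For an infinite sequence, Theorem 1 gives $\chi_k:=\chi(z^k)\to0$ and a weak limit point $\bar z\in S$, with $e_k:=J(z^k)-J(\bar z)$ decreasing to zero. Put $D_k=D(z^k,\bar z)$.

Suppose that $a$ is a dither. Inequality (22) at $(\bar z,\bar z)$ shows that $\bar z$ is ordinary. At $(z^k,\bar z)$ it gives
$$
D_k^2+e_k\le K\chi_k\qquad\text{for large }k .
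$$
In Mode A, (14) then yields $e_k-e_{k+1}\ge\kappa K^{-2}(D_k^2+e_k)^2$. Hence $1/e_{k+1}-1/e_k\ge\kappa K^{-2}$. So $e_k=O(1/k)$, and $D_k^4\le K^2e_k/\kappa=O(1/k)$.

In Mode B, (14) yields $e_k-e_{k+1}\ge(\kappa/K)(D_k^2+e_k)$. Hence $e_{k+1}\le(1-\kappa/K)e_k$ and $D_k^2\le Ke_k/\kappa$.

Suppose instead that $a=0$ and the defects tend to zero. Every weak limit point is then feasible and stationary, and all have the same cost. By Lemma 6(i) there is only one, and it is ordinary. Compactness gives weak convergence of the whole sequence. The test function $\psi(u,t)=|u-\bar u(t)|$ shows that $\|u^k-\bar u\|_1\to0$. Then $\dot x^k=f(x^k,u^k)+v(z^k)$ converges in $L_1$ as well.

In both cases $\dot x^k$ and $u^k$ are uniformly bounded, so convergence in $L_1$ implies convergence in every $L_p$ with $p<\infty$. ∎

The degree $r_0$ need not be known.

**Corollary 1.** Let $a$ and $b$ be dithers, with $T\|a\|_\infty\le\lambda/2$, and let $0<\epsilon<1$. Put
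$$
c(t)=\epsilon\sum_{j\ge0}2^{-j-1}(t/T)^j\,\mathsf c_j,
$$
where the $\mathsf c_j$ are independent and uniform on the unit ball of $\mathbb R^n$. With probability one, part 1 of Theorem 2 holds simultaneously for all runs of Algorithm 1 described there.

*Proof.* The proof of part 1 used only Lemma 6(ii) about $c$. For fixed $z$, both $J(z)$ and $\chi(z)$ are continuous in $c$. The premises of (22) are strict inequalities, so for fixed $K$ the set of $c$ satisfying Lemma 6(ii) is closed. The event that it holds for some $K$ is therefore measurable. Conditionally on $(\mathsf c_j)_{j>r_0}$, this event has probability one by Lemma 6. Fubini's theorem completes the proof. ∎

*Remark.* Part 2 in Mode A concerns the algorithm of [1] with its original penalty. If $L_{uu}$ is positive definite, the only change to the problem is an arbitrarily small polynomial term $c(t)\cdot x$ in the running cost.

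*Remark.* Without a tilt, no algorithm can always converge to a feasible ordinary extremal. Consider Bolza's problem $\dot x=u$, $|u|\le1$, $x(0)=0$, with cost $\int(x^2-u^2)$ carried by an extra state and with $X$ large. An ordinary extremal would satisfy $\dot q=2x$, $q(T)=0$, $|u|=1$ and $qu=|q|$. Integrating $\frac{d}{dt}(qx)=2x^2+|q|$ gives $x\equiv0$, which contradicts $|u|=1$.

## IV. AN EXAMPLE WITHOUT LIMIT POINTS

This section shows that the tilt cannot be dropped from Theorem 2, and that Theorem 4 of [1] fails as stated. We take $a=b=c=0$ and use Mode A.

Let $T=1$. Identify $\mathbb C$ with $\mathbb R^2$, with real inner product $\langle\cdot,\cdot\rangle$. The state is $(x,y,r)\in\mathbb C^2\times\mathbb R$ and starts at zero. The set $X=X_T$ is the closed unit ball, and $U$ is the closed unit disc. The problem is to minimize $r(1)$ subject to
$$
\dot x=-\dot\zeta\,y^2,\qquad\dot y=-\dot\zeta\,x^2,\qquad\dot r=\langle x+y,u\rangle,\qquad\text{where }\ \zeta(t)=\tfrac12t\,(1+i\sqrt3\,t).
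$$
The data are polynomial and control-affine.

**Theorem 3.** Let $\lambda\ge12$, let the initial radius be at least $2$, and let the other parameters be arbitrary. There is an initial guess for which every subproblem has a unique solution, every step is accepted, and the defects tend to zero, but no subsequence of $\{u^k\}$ converges in $L_1$.

*Proof.* We have $|\zeta|\le1=|\zeta(1)|$ and $|\dot\zeta|\le2$. The argument of $\zeta$ is $\vartheta(t)=\arctan(\sqrt3\,t)$, and $\vartheta(1)=\pi/3$. Put
$$
n_k=2^k-1,\qquad\epsilon_0=\frac{1-\rho_1}{72},\qquad\epsilon_{k+1}=\frac{\epsilon_k^2}{n_{k+1}},\qquad s_k=\epsilon_k\zeta^{n_k}.
$$
Then $\dot s_{k+1}=\dot\zeta s_k^2$ and $\epsilon_{k+1}\le\epsilon_0\epsilon_k$.

Start from $(x^1,y^1,r^1)=(s_1,0,\epsilon_0t)$ and $u^1=-1$, and write $\gamma_k=\gamma(v(z^k))$. We prove by induction that $(x^k,y^k)$ is $(s_k,0)$ or $(0,s_k)$, that the radius is at least $2$, and that
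$$
u^k=-e^{in_{k-1}\vartheta},\qquad\|r^k\|_\infty\le3\epsilon_{k-1},\qquad\gamma_k\ge\epsilon_{k-1}/3 .
$$
This holds for $k=1$, since the last component of the defect equals $\epsilon_0$ at $t=0$. A radius of at least $2$ imposes no constraint.

By symmetry, assume $(x^k,y^k)=(s_k,0)$. With virtual control $v$, the linearized dynamics are
$$
\dot x'=v_1,\qquad\dot y'=\dot\zeta s_k^2-2\dot\zeta s_kx'+v_2,\qquad\dot r'=\langle s_k,u'\rangle+\langle x'+y'-s_k,u^k\rangle+v_3 .
$$
Compared with $v=0$, the virtual control changes $x'$, $y'$ and $r'(1)$ by at most $\gamma(v)$, $2\gamma(v)$ and $4\gamma(v)$. Since $\lambda>4$, the unique minimizer without the state constraint has
$$
v=0,\qquad x'=0,\qquad y'=s_{k+1},\qquad u'=-s_k/|s_k|=-e^{in_k\vartheta}.
$$
It satisfies $\|r'\|_\infty\le3\epsilon_k$ and stays in $X$. So it is the unique solution of the subproblem.

The defect of this solution is
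$$
\big(\dot\zeta s_{k+1}^2,\ \ \dot\zeta s_k^2,\ \ \langle s_k-s_{k+1},\,u'-u^k\rangle\big).
$$
At $t=1$, the last entry has modulus at least $\epsilon_k\big(1-\cos(2^{k-1}\pi/3)\big)-2\epsilon_{k+1}$, and the cosine is $\pm\frac12$. Thus $\epsilon_k/3\le\gamma_{k+1}\le3\epsilon_k$.

The predicted decrease satisfies
$$
\delta=r^k(1)+\lambda\gamma_k-r'(1)\ge\tfrac\lambda3\epsilon_{k-1}-3\epsilon_{k-1}-3\epsilon_k\ge\tfrac\lambda{24}\epsilon_{k-1}.
$$
Therefore $1-\rho=\lambda\gamma_{k+1}/\delta\le72\epsilon_0=1-\rho_1$. The step is accepted and the radius does not shrink, which completes the induction.

By the Riemann–Lebesgue lemma in the variable $\vartheta$, the controls $u^k$ tend to zero weak-$*$. Since $|u^k|\equiv1$, no subsequence converges in $L_1$. ∎

*Remark.* For non-affine dynamics, even weak-$*$ limits of Mode A can fail to be stationary. Add a state $r_2$ with $\dot r_2=(1-|u|^2)^2$. This function and its gradient vanish on the unit circle, so the iterates are unchanged and $r_2^k\equiv0$. At the weak-$*$ limit, where all states and the control are zero, the only nonzero defect is $-1$, in the new equation. Moving $r_2$ in the direction $t\mapsto t$ decreases $J$ at rate $\lambda$.

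## V. CONCLUSIONS

In continuous time, the iterates of SCvx can oscillate forever, even for polynomial data. An arbitrarily small generic tilt removes this behavior. The penalty problem then has finitely many stationary points in the sense of Definition 1, all ordinary and with different costs. The whole sequence converges to one of them from every initial guess. With a trust region on the state alone and one correction per step, the convergence is linear and the dynamics need not be control-affine.

The constants in the rates depend on the tilt, and we have not estimated how they behave as its amplitude tends to zero. It also remains open whether the original subproblem converges for generic tilts when the dynamics are not affine in the control.
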